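# CoSA: Covariance Simulation of Adversaries and the Limits of Risk-averse Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic robustness replaces crafted perturbations with random ones, and so appears to escape the impossibility results for adversarial examples. Because the noise law is seldom known exactly, risk-averse training guards against the worst member of a Gaussian family. We prove that this step brings the adversary back. Our construction, CoSA (**Co**variance **S**imulation of **A**dversaries), applies to every classifier and every Lipschitz generative model of the data. It shows that *zero-mean* Gaussian noise, with covariance within a factor $1\pm\theta$ of isotropic, matches an $\ell_2$ adversary of any fixed radius acting orthogonally to one subspace. The dimension of this subspace is polynomial in $1/\theta$ and independent of the input dimension. For strongly log-concave inputs we obtain an exact characterisation: in the high-dimensional, small-noise limit, the optimal distributionally robust risk equals the optimal clean risk of Lipschitz models that use boundedly many linear features. Explicit examples show that polynomial dependence on $1/\theta$ is necessary.

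## 1 Introduction

High-dimensional classifiers are vulnerable to small adversarial perturbations. When the data are concentrated, no architecture or training method can prevent this [Fawzi *et al.*, 2018; Mahloujifar *et al.*, 2019]. Probabilistically robust learning [Robey *et al.*, 2022] therefore asks for correctness only under most random perturbations. PRASS [Zhang *et al.*, 2024] adds protection against an uncertain noise law: at each input, it searches a Gaussian family for the distribution with the largest Entropic Value-at-Risk (EVaR). This formulation raises two questions.

Firstly, how much weaker than an adversary is such a search? A family with large means, or with a large variance in one direction, contains adversarial examples by design. The case that models natural noise is a family of centred, nearly isotropic Gaussians. No linear feature can tell its members apart reliably, so the usual gradient-direction attack is unavailable.

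Secondly, which tasks admit a robust solution, and why should such solutions generalise? Bounds for a fixed hypothesis class do not say whether any classifier, of any size, has small distributionally robust risk.

We answer both questions through one mechanism. An adversarial perturbation is a vector field on the data. After boundedly many directions are removed, a suitably chosen optimal field is close to the divergence of a matrix field with tiny operator norm. Adding that matrix field to the noise covariance has the same effect on the classifier as moving the input. Only decisions that depend on the removed directions are protected.

Our contributions are as follows. **(C1)** We prove that covariance search simulates adversarial perturbations outside a subspace of dimension-free size, with no assumption on the classifier (Theorem 1). **(C2)** For strongly log-concave inputs, we show that the robust performance of every classifier is matched by a multi-index model (Theorem 2). This determines the limiting optimum of the EVaR objective, and gives sample complexity linear in the dimension without any hypothesis class. **(C3)** We show that the number of features must be polynomial in $1/\theta$, with degree growing as the noise shrinks, and that the conclusions of (C2) fail when the covariance is known exactly.

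## 2 Related Work

**Inevitability of Adversarial Examples.** Concentration of measure limits worst-case robustness for Lipschitz generative models [Fawzi *et al.*, 2018] and for other concentrated distributions [Mahloujifar *et al.*, 2019; Dohmatob, 2019]. In these results the attacker chooses how the input is displaced. Ford *et al.* [2019] show that errors under Gaussian noise imply nearby adversarial examples. Theorem 1 runs in the opposite direction.

**Probabilistic and Distributional Robustness.** Robustness to random noise, including input-dependent Gaussian noise, has been analysed for linear and nearly flat decision boundaries [Fawzi *et al.*, 2016; Franceschi *et al.*, 2018]. Dong *et al.* [2020] and Zhang *et al.* [2024] train against worst-case perturbation distributions, and the latter give a Rademacher bound for EVaR. For VC classes, adversarial robustness itself is now known to be learnable at the standard rates [Montasser, 2026; Hanneke and Shaeiri, 2026]. It thus matters whether the relaxation admits robust solutions to more tasks.

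**Low-dimensional Structure.** Friedgut [1998] approximates Boolean functions of small influence by juntas, and De *et al.* [2022] study analogues for convex sets. De *et al.* [2019; 2021] test whether a function depends on few linear features. We choose our subspace by spectral truncation of the gradient covariance, as in the latter work.

We differ from these works in treating arbitrary classifiers under centred, nearly isotropic noise. To our knowledge, no general simulation or structure theorem was known in this setting. Our proof borrows entropy decay for matrix-valued functions [Lieb, 1973; Li *et al.*, 2020], divergence representations as in the theory of Stein kernels [Courtade *et al.*, 2019], Maurey's empirical method, and correlated sampling [Kleinberg and Tardos, 2002].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For a random quantity, $\|u\|_p=(\mathbb E\|u\|^p)^{1/p}$. The orthogonal projection onto $W$ is $\Pi_W$, and $[a]_+=\max\{a,0\}$. The letter $C$ denotes a universal constant that may change between occurrences.

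**Data Models.** We use two standard assumptions on the input $x\in\mathbb R^d$. The label $y\in\{1,\dots,K\}$ may depend on $x$ arbitrarily.

**Definition 1.** The input is *$L$-generated* if $x=G(\xi)$, where $\xi\sim N(0,I_n)$ and $G:\mathbb R^n\to\mathbb R^d$ is $L$-Lipschitz. It is *$L$-log-concave* if it has a density $e^{-\Phi}$ with $\Phi(x)-\|x\|^2/(2L^2)$ convex.

Every $L$-log-concave input is $L$-generated [Caffarelli, 2000].

**Distributional Robustness.** For a noise level $\sigma>0$ and an uncertainty $\theta\in[0,1/2]$, let
$$\mathcal S_{\sigma,\theta}=\{\Sigma:(1-\theta)\sigma^2I\preceq\Sigma\preceq(1+\theta)\sigma^2I\}.$$
A classifier is a Borel map $h$ from $\mathbb R^d$ to probability vectors on the labels. Its clean and robust errors at $(x,y)$ are
$$\mathrm{err}(h;x,y)=1-h_y(x),\qquad \mathrm{err}_{\sigma,\theta}(h;x,y)=\sup_{\Sigma\in\mathcal S_{\sigma,\theta}}\mathbb E_{\delta\sim N(0,\Sigma)}[1-h_y(x+\delta)].$$
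As in PRASS, the supremum is taken separately for each example. Our Gaussians are untruncated.

**Risk-averse Objectives.** For a continuous non-decreasing $\psi:[0,1]\to\mathbb R$, put
$$\mathcal R^\psi(h)=\mathbb E\,\psi(\mathrm{err}(h;x,y)),\qquad \mathcal R^\psi_{\sigma,\theta}(h)=\mathbb E\,\psi(\mathrm{err}_{\sigma,\theta}(h;x,y)).$$
The EVaR at level $\gamma\in(0,1]$ of a 0–1 loss with mean $p$ is
$$\psi_\gamma(p)=\inf_{\zeta>0}\frac1\zeta\ln\frac{1-p+pe^\zeta}{\gamma}.$$
This function is non-decreasing, concave and upper semicontinuous, hence continuous. So $\mathcal R^{\psi_\gamma}_{\sigma,\theta}$ is the objective in Eq. 10 of [Zhang *et al.*, 2024], for the 0–1 loss and our Gaussian family.

**Definition 2.** A *$k$-index classifier* depends on $x$ only through $\Pi_Wx$, for some subspace with $\dim W\le k$. We write $\mathcal M_k$ for the $k$-index classifiers whose coordinates are $k$-Lipschitz.

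**Gaussian Calculus.** A *field* is a measurable function of $\xi$, and $\nabla$ denotes its Jacobian. Let $\xi_t=e^{-t}\xi+\sqrt{1-e^{-2t}}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. Define $T_tu(\xi)=\mathbb E[u(\xi_t)\mid\xi]$. The adjoint of $\nabla$ is the divergence $\nabla^*u=\sum_i(\xi_iu_i-\partial_iu_i)$, which acts row by row on matrix fields.

## 4 Methodology

This section develops CoSA and its consequences. Proofs are in Appendices A and B.

### 4.1 Simulating Adversaries by Covariance Search

Let $x=G(\xi)$ be $L$-generated, and let $f:\mathbb R^d\to[0,1]$ be Borel. For example, $f$ may indicate a misclassification, or be a rescaling of the bounded exponentiated loss that PRASS maximises. Define
$$F(x,\Sigma)=\mathbb E_{\delta\sim N(0,\Sigma)}f(x+\delta),\qquad F(x)=F(x,\sigma^2I).$$
We compare an adversary of radius $R$ with a search over covariances:
$$F^{\rm adv}_W(x)=\sup_{v\perp W,\ \|v\|\le R}F(x+v),\qquad F^{\rm cov}(x)=\sup_{\Sigma\in\mathcal S_{\sigma,\theta}}F(x,\Sigma).$$

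**Definition 3.** A field $v:\mathbb R^n\to\mathbb R^d$ is *$\lambda$-diffuse* if $\mathbb E\,vv^\top\preceq\lambda I$.

We first show that low-dimensional subspaces cannot track a diffuse field much better than they track a linear one.

**Lemma 1.** *Let $g$ be $\lambda$-diffuse, with $\|g\|\le1$ and $0<\lambda<1$. Let $\Pi(\xi)$ be a field of orthogonal projections of rank at most $r$, where $r\ge1$. For every $s>0$,*
$$\mathbb E\|\Pi(\xi)g(\xi_s)\|^2\le e^{-2s}\|g\|_2^2+\frac{3+\ln r}{\ln(1/\lambda)}.$$

By duality, diffuse fields are approximate divergences of matrices with small operator norm.

**Lemma 2.** *For $t,\varepsilon,b\in(0,1/2]$ there is $\lambda\ge b^{(t\varepsilon)^{-C}}$ with the following property. Every $\lambda$-diffuse $v$ with $\|v\|\le1$ admits a field $B$ of $d\times n$ matrices such that*
$$\|B\|_{\rm op}\le b,\qquad \|B\|\le \frac{12}{\varepsilon^2\sqrt t},\qquad \|T_tv-\nabla^*T_tB\|_1\le\varepsilon.$$

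Such a representation converts a displacement into a change of covariance.

**Lemma 3.** *Let $\sigma=1$, $t,\varepsilon,\theta\in(0,1/2]$, $\rho\ge1$ and $P=\rho(1+L)/(t\varepsilon)$. There is $\lambda\ge\theta^{P^C}$, depending only on these parameters, with the following property. Every $\lambda$-diffuse $v$ with $\|v\|\le\rho$ admits a symmetric matrix field $\Delta$, with $\|\Delta\|_{\rm op}\le\theta$ and $\|\Delta\|\le P^C$, such that for every $f$,*
$$\mathbb E\,\big|F(x+T_tv)-F(x,I+\Delta)\big|\le C\varepsilon.$$

Lemma 3 handles smoothed fields, whereas an optimal attack may be discontinuous. The next lemma removes this obstacle.

**Lemma 4.** *Let $\sigma=1$, $\varepsilon\in(0,1/2]$ and $P=(1+L+R)/\varepsilon$. There are $\rho\in[1,P^C]$ and $t\in[P^{-C},1/2]$, depending only on $L,R,\varepsilon$, with the following property. For every $f$ and every subspace $W$, some field $v$ with values in $W^\perp$ and $\|v\|\le\rho$ satisfies*
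$$\mathbb E\big[F^{\rm adv}_W(x)-F(x+T_tv)\big]_+\le6\varepsilon.$$

These lemmas yield our main result.

**Theorem 1 (Simulation).** *Let $x$ be $L$-generated, $\sigma,R>0$, $\theta,\eta\in(0,1/2]$ and $\Lambda=(\sigma+L+R)/(\sigma\eta)$. For every Borel $f:\mathbb R^d\to[0,1]$ there is a subspace $W$ with $\dim W\le\theta^{-\Lambda^C}$ such that*
$$\mathbb E\big[F^{\rm adv}_W(x)-F^{\rm cov}(x)\big]_+\le\eta.$$
*This remains true if the covariances must also satisfy $\|\Sigma-\sigma^2I\|\le\Lambda^C\sigma^2$.*

One subspace serves all inputs, and its dimension bound involves neither $d$, $n$ nor the complexity of $f$. The radius $R$ may be any fixed multiple of $L$, which is the scale of the attacks in [Fawzi *et al.*, 2018]. For fixed $\Lambda$, the root-mean-square change in a covariance entry is only $O(\sigma^2/d)$. The theorem also applies to any larger noise family, since enlarging the family increases the supremum.

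### 4.2 Characterising Distributional Robustness

Log-concave inputs remain concentrated after their projection onto $W$ is observed. The simulated adversary can then undo whatever the classifier infers from the other directions.

**Theorem 2 (Collapse).** *Let $x$ be $L$-log-concave, $\theta,\eta\in(0,1/2]$ and $\Lambda=K(\sigma+L)/(\sigma\eta)$. For every classifier $h$ there is a $k$-index classifier $h'$, with $k\le\theta^{-\Lambda^C}$ and $(\Lambda^C/\sigma)$-Lipschitz coordinates, such that*
$$\mathbb E_x\max_y\big[\mathrm{err}(h';x,y)-\mathrm{err}_{\sigma,\theta}(h;x,y)\big]_+\le\eta.$$

The theorem does not require $h$ to be accurate, and it loses no multiplicative factor. Conversely, every $h'\in\mathcal M_k$ is robust to small noise. Indeed $\mathbb E\|\Pi_W\delta\|\le\sigma\sqrt{2k}$, so
$$\mathrm{err}_{\sigma,\theta}(h';x,y)\le\mathrm{err}(h';x,y)+\sigma k\sqrt{2k}.\tag{1}$$
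The two directions meet in the limit.

**Corollary 1.** *Consider any sequence of tasks, indexed by $d$, with $K$ labels and $L$-log-concave inputs. For every $\theta\in(0,1/2]$ and every continuous non-decreasing $\psi$,*
$$\lim_{\sigma\to0}\ \limsup_{d\to\infty}\ \inf_h\mathcal R^\psi_{\sigma,\theta}(h)=\lim_{k\to\infty}\ \limsup_{d\to\infty}\ \inf_{h\in\mathcal M_k}\mathcal R^\psi(h).$$
*The infimum on the left ranges over all classifiers.*

The right-hand side does not involve $\theta$. In this limit, every positive amount of covariance uncertainty has the same price.

### 4.3 Generalisation without a Hypothesis Class

Theorem 2 also explains why the robust optimum is statistically easy to match.

**Corollary 2.** *Fix $L,K,\sigma$ and $\theta,\eta\in(0,1/2]$. There is a learner with the following guarantee for every task with centred $L$-log-concave inputs. From $O(d+\ln(1/\beta))$ examples, with probability at least $1-\beta$, it returns $\hat h$ satisfying*
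$$\mathbb E\,\mathrm{err}(\hat h;x,y)\le\inf_h\mathbb E\,\mathrm{err}_{\sigma,\theta}(h;x,y)+\eta.$$
*The infimum ranges over all classifiers, and the implied constant depends only on the fixed parameters.*

## 5 Worked Examples

**Setup.** Take integers $r\ge4$ and $D\ge1$. Let $x=(x^{(0)},x^{(1)},\dots,x^{(D)})$ be standard Gaussian, with $x^{(0)}\in\mathbb R^{r^D}$ and the other blocks in $\mathbb R^r$. The label is given by the rule
$$h^\star(x)=\operatorname{sign}\langle x^{(0)},\phi(x)\rangle,\qquad \phi(x)=\bigotimes_{j=1}^D\frac{x^{(j)}}{\|x^{(j)}\|}.$$
The following bounds are proved in Appendix C.

**Proposition 1.** *Let $\sigma>0$ and $\theta\in[0,1/2]$.*

1. *The mean robust error of $h^\star$ is at most $\frac32\sigma\sqrt D+\theta\sqrt{rD}$.*
2. *Every $k$-index classifier has mean clean error at least $\frac12\big(1-\sqrt{k/r^D}\big)$.*
3. *Suppose instead that $x^{(0)}$ is a hidden parameter, drawn once, so that the input dimension is $rD$. On average over this parameter, $h^\star$ has robust error at most $\frac32\sigma\sqrt D$ at $\theta=0$, while every learner with $N$ examples has clean error at least $\frac12\big(1-\sqrt{N/r^D}\big)$.*

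### 5.1 Necessity of the Dimension Bound

Let $\sigma\le1/30$ and $0<\theta\le\sigma^2$, and choose $D=\lfloor1/(900\sigma^2)\rfloor$ and $r=\lfloor1/\theta\rfloor$. Then $h^\star$ has robust error below $0.1$. Every $k$-index classifier with $k\le r^D/25$ has clean error at least $0.4$. Theorem 2 therefore requires
$$k\ge\theta^{-\Omega(1/\sigma^2)}.$$
So the dependence on $1/\theta$ is necessarily polynomial, with degree polynomial in $1/\sigma$.

### 5.2 Known versus Uncertain Noise

For $D=1$ the label is the sign of $\langle x^{(0)},x^{(1)}\rangle$, and $d=2r$. Under isotropic noise this bilinear task has error at most $\frac32\sigma$. Now take $\theta=d^{-c}$, with $c=c(\sigma,\eta)>0$ small enough that Theorem 2 gives $k\le\sqrt d$. For large $d$, *every* classifier then has robust error at least $\frac12-\eta-d^{-1/4}$.

Table 1 collects the comparisons. Its last row uses Corollary 2 and part 3 of Proposition 1, with $D$ as in Section 5.1.

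| Quantity | Known noise ($\theta=0$) | Uncertain noise (fixed $\theta>0$) |
|---|---|---|
| Optimal robust error on the bilinear task | at most $\frac32\sigma$ | $\frac12-o(1)$ |
| Linear features needed to match the robust optimum | $\Omega(d)$ for some tasks | $\theta^{-O(1)}$ for all tasks |
| Examples needed to match the robust optimum | $d^{\Omega(1/\sigma^2)}$ in the worst case | $O(d)$ |

Table 1: Standard Gaussian inputs, with fixed $\sigma\le1/30$ and $d\to\infty$. Matching is in clean error, up to a small constant.

## 6 Conclusion

We have shown that slight uncertainty about the covariance of zero-mean noise is as damaging as an adversary, except along boundedly many directions. On strongly log-concave data, distributionally robust learning therefore cannot outperform multi-index models.

The results have three limitations. The dimension bound is very large for small $\sigma$, as it must be, and we have not determined its exact exponent. We prove that a harmful covariance exists, but not that a particular search iteration finds it. Finally, the construction uses correlations between coordinates, so it does not cover families with diagonal covariance.

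## A Proof of the Simulation Theorem

### A.1 Standard Gaussian Facts

In (G1) and (G2), $u$ takes values in any Euclidean space.

**(G1)** If $\|u\|\le1$ and $\Sigma\succeq s^2I$, Bessel's inequality for Hermite polynomials gives
$$\big\|\nabla_x^j\,\mathbb E_{\delta\sim N(0,\Sigma)}u(x+\delta)\big\|\le\sqrt{j!}\,s^{-j}.$$
In particular, $\|\nabla T_tu\|\le t^{-1/2}$ and $\|\nabla^2T_tu\|\le t^{-1}$ pointwise.

**(G2)** We have $\nabla T_t=e^{-t}T_t\nabla$ and $\int_0^\infty\|\nabla T_tu\|_2^2\,dt\le\|u\|_2^2$. For Lipschitz $u$,
$$\mathbb E\|u(\xi)-u(\xi_t)\|\le\sqrt{2t}\,\|\nabla u\|_1.$$
The last bound follows by differentiating along $\xi\cos\alpha+\xi'\sin\alpha$ for $0\le\alpha\le\arccos e^{-t}\le\sqrt{2t}$ [Pisier, 1986].

**(G3)** For Lipschitz $u:\mathbb R^n\to\mathbb R^n$, we have $\|\nabla^*u\|_2\le\|u\|_2+\|\nabla u\|_2$ [Nualart, 2006, Section 1.3].

**(G4)** The heat equation gives $\frac{d}{ds}F(x,\Sigma+s\Delta)=\frac12\langle\Delta,\nabla_x^2F(x,\Sigma+s\Delta)\rangle$.

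### A.2 Proof of Lemma 1

We may assume $\lambda r\le1$, since otherwise the right-hand side exceeds $1$. Put
$$\varphi(a)=a\ln a-a+1\ge0,\qquad A=I+gg^\top/\lambda,\qquad A_s=T_sA,$$
and let $\mathcal H(s)=\mathbb E\operatorname{tr}\varphi(A_s)-\operatorname{tr}\varphi(\mathbb EA)$.

*Entropy decay.* We recall the Bakry–Émery argument. For $s>0$, integration by parts gives
$$-\mathcal H'(s)=\sum_i\mathbb E\,Q(A_s,\partial_iA_s),\qquad Q(A,X)=\int_0^\infty\operatorname{tr}\big[X(A+zI)^{-1}X(A+zI)^{-1}\big]\,dz.$$
The function $Q$ is quadratic in $X$ and jointly convex in $(A,X)$ [Lieb, 1973]. Since $\partial_iA_{s+u}=e^{-u}T_u\partial_iA_s$, Jensen's inequality gives $-\mathcal H'(s+u)\le-e^{-2u}\mathcal H'(s)$. Integrating over $u>0$ yields $2\mathcal H(s)\le-\mathcal H'(s)$. Hence $\mathcal H(s)\le e^{-2s}\mathcal H(0)$.

*Upper bound.* For $b\ge0$ we have $\varphi(1+b)\le b\ln(1+b)$. This gives $\lambda\operatorname{tr}\varphi(A)\le\|g\|^2\ln(2/\lambda)$. Because $g$ is $\lambda$-diffuse, it also gives $\lambda\operatorname{tr}\varphi(\mathbb EA)\le\ln2$. Therefore
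$$\lambda\,\mathbb E\operatorname{tr}\varphi(A_s)\le e^{-2s}\|g\|_2^2\ln(1/\lambda)+2\ln2.\tag{2}$$

*Lower bound.* Let $(e_j)$ be an orthonormal basis of the range of $\Pi(\xi)$. As $\varphi$ is convex and non-negative, $\operatorname{tr}\varphi(A_s)\ge\sum_j\varphi(e_j^\top A_se_j)$. Young's inequality gives $\varphi(1+b)\ge\beta b-e^\beta$ for $\beta\ge0$. Take $\beta=\ln(1/(\lambda r))$ and write $X=\mathbb E\|\Pi(\xi)g(\xi_s)\|^2\le1$. Then
$$\lambda\,\mathbb E\operatorname{tr}\varphi(A_s)\ge\beta X-\lambda re^\beta\ge X\ln(1/\lambda)-\ln r-1.$$
Comparison with (2) proves the lemma. ∎

### A.3 Proof of Lemma 2

Set
$$M=\frac{12}{\varepsilon^2\sqrt t},\quad r=\Big\lceil\frac{M^2}{b^2}\Big\rceil,\quad a=\frac{\varepsilon^2t^2}{12},\quad \ln\frac1\mu=\frac{12(3+\ln(r+1))}{a\varepsilon^2},\quad \lambda=\frac{\mu\varepsilon^2}{4}.$$
Then $\lambda\ge b^{(t\varepsilon)^{-C}}$. For a matrix $J$, define
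$$\mathcal N(J)=\max_{\|B\|_{\rm op}\le b,\ \|B\|\le M}\langle B,J\rangle=\min_{J=J_1+J_2}\big(b\|J_1\|_*+M\|J_2\|\big),$$
where the equality is norm duality. Let $\operatorname{tail}(J)$ be the Frobenius distance from $J$ to the matrices of rank at most $r$. Since $\operatorname{tail}(J_1+J_2)\le\|J_1\|_*/\sqrt r+\|J_2\|$, we have
$$\operatorname{tail}(J)\le\mathcal N(J)/M.\tag{3}$$

*Duality.* The fields $B$ satisfying the two pointwise bounds form a convex, weakly compact subset of $L^2$, which is closed under multiplication by $e^{-t}$. The fields $g$ with $\|g\|\le1$ also form a convex, weakly compact set. The expression
$$\mathbb E\langle T_tv-\nabla^*T_t(e^{-t}B),g\rangle=\mathbb E\langle v,T_tg\rangle-\mathbb E\langle B,\nabla T_tg\rangle$$
is affine and weakly continuous in each of $B$ and $g$. By the minimax theorem, it suffices to show that
$$\mathbb E\langle v,T_tg\rangle\le\varepsilon+\mathbb E\,\mathcal N(\nabla T_tg)\quad\text{whenever }\|g\|\le1.\tag{4}$$
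The left-hand side is at most $1$, so we may assume $\mathbb E\,\mathcal N(\nabla T_tg)\le1$.

*The diffuse part of $T_tg$ is small.* Let $W'$ be spanned by the eigenvectors of $\mathbb E(T_tg)(T_tg)^\top$ with eigenvalue above $\mu$. Then $\dim W'\le1/\mu$. The field $q=(I-\Pi_{W'})T_tg$ is $\mu$-diffuse and satisfies
$$\|q\|\le1,\qquad\|\nabla q\|\le t^{-1/2},\qquad\|\nabla^2q\|\le t^{-1},\qquad\mathbb E\,\mathcal N(\nabla q)\le1.$$

Choose $s$ with $1-e^{-2s}=a$. For fixed $\xi$, the Hermite expansion in $\xi'$ reads
$$q(\xi_s)=T_sq(\xi)+\sqrt a\,J(\xi)\xi'+\text{rem},\qquad J=T_s\nabla q.$$
The remainder collects the degrees at least two. Its mean square is at most that of the second derivative in $\xi'$, and hence at most $a^2/t^2$. By (3) and Jensen's inequality,
$$\mathbb E\operatorname{tail}(J)^2\le t^{-1/2}\,\mathbb E\,\mathcal N(J)/M\le1/(M\sqrt t).$$

Let $\Pi(\xi)$ project onto the span of $T_sq(\xi)$ and the top $r$ left singular vectors of $J(\xi)$. Orthogonality of Hermite degrees gives
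$$\mathbb E\|(I-\Pi(\xi))q(\xi_s)\|^2\le\frac a{M\sqrt t}+\frac{a^2}{t^2}.$$
Adding the bound of Lemma 1, for rank $r+1$, and rearranging, we obtain
$$\|q\|_2^2\le\frac1{M\sqrt t}+\frac a{t^2}+\frac{3+\ln(r+1)}{a\ln(1/\mu)}=\frac{\varepsilon^2}4.$$

Finally, $\|\Pi_{W'}v\|_2^2\le\lambda/\mu=\varepsilon^2/4$. Thus $\mathbb E\langle v,T_tg\rangle\le\|q\|_2+\|\Pi_{W'}v\|_2\le\varepsilon$, which proves (4). ∎

### A.4 Proof of Lemma 3

*Parameters.* Define, in this order,
$$M=\frac{12\rho^3}{\varepsilon^2\sqrt t},\qquad U=\max\{L,\ \rho/\sqrt t,\ 2LM\},\qquad\alpha=\varepsilon/U,$$
$$\tau_1=\alpha^2/U^2,\qquad\tau_0=\tau_1e^{-U^2/\alpha^2},\qquad b=\theta\varepsilon\sqrt{\tau_0}.$$
We have $1\le U\le P^C$ and $\ln(1/b)\le\ln(1/\theta)+P^C$. Let $\lambda$ be given by Lemma 2 for the parameters $(t,\varepsilon/\rho,b/\rho)$. Then $\lambda\ge\theta^{P^C}$.

*Construction.* Apply Lemma 2 to $v/\rho$, obtaining $B_0$. Put $B=\rho T_tB_0$ and $w=T_tv$. Then
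$$\|w-\nabla^*B\|_1\le\varepsilon,\qquad\|B\|_{\rm op}\le b,\qquad\|B\|\le M.$$
By (G1), $\|w\|,\|\nabla w\|\le U$, and $\|\nabla(B^\top e)\|\le bU$ for every fixed unit vector $e$.

The Jacobian $\nabla G$ exists almost everywhere and has operator norm at most $L$. Define
$$S=B(\nabla G)^\top+(\nabla G)B^\top,$$
so that $\|S\|_{\rm op}\le2Lb$ and $\|S\|\le U$.

The field $S$ need not be continuous, so we smooth it at a suitable scale. Some $\tau\in[\tau_0,\tau_1]$ satisfies $\tau\|\nabla T_\tau S\|_2^2\le\alpha^2$. Otherwise the integral in (G2) would exceed $\alpha^2\ln(\tau_1/\tau_0)=U^2$. Set
$$\Delta=T_\tau S,\qquad Y=U+\|\nabla\Delta\|_2.$$
Our choices give
$$\sqrt\tau\,Y\le2\alpha\le1,\qquad bY\le\theta\varepsilon.\tag{5}$$
In particular $\|\Delta\|_{\rm op}\le2bY\le\theta$ and $\|\Delta\|\le U$. The construction does not involve $f$.

*Interpolation.* For $s\in[0,1]$, let $g$ and $H$ be the gradient and Hessian of $F$ in its first argument, evaluated at $(G+(1-s)w,\ I+s\Delta)$. By (G4),
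$$\frac d{ds}F\big(G+(1-s)w,\ I+s\Delta\big)=\tfrac12\langle\Delta,H\rangle-\langle w,g\rangle.\tag{6}$$
It suffices to bound the $L^1$ norm of (6) by $C\varepsilon$, uniformly in $s$.

Since $I+s\Delta\succeq I/2$, (G1) bounds the Frobenius norms of the first four spatial derivatives of $F$ by $C$. The fields $g$ and $H$ are Lipschitz in $\xi$. The chain rule and (G4) give
$$\nabla g=H\nabla G+Z,\qquad Z=(1-s)H\nabla w+\tfrac s2(\nabla_x^3F)(\nabla\Delta),$$
where the last product is that of a $d\times d^2$ matrix with a $d^2\times n$ matrix. The nuclear norm of a product is at most the product of the Frobenius norms, so $\mathbb E\|Z\|_*\le CY$. The chain rule also gives $\|\nabla g\|_2,\|\nabla H\|_2\le CY$.

*Cancellation.* We have $\nabla^*(B^\top g)=\langle\nabla^*B,g\rangle-\langle B,\nabla g\rangle$ and $\langle B,H\nabla G\rangle=\frac12\langle S,H\rangle$. Hence
$$\tfrac12\langle S,H\rangle-\langle w,g\rangle=\langle\nabla^*B-w,g\rangle-\langle B,Z\rangle-\nabla^*(B^\top g).$$
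In $L^1$, the first term on the right is at most $C\varepsilon$. The second is at most $b\,\mathbb E\|Z\|_*\le CbY$. By (G3) and the product rule, the third is at most $Cb(1+U+Y)\le CbY$. With (5), this gives
$$\big\|\tfrac12\langle S,H\rangle-\langle w,g\rangle\big\|_1\le C\varepsilon.\tag{7}$$

*Replacing $S$ by $\Delta$.* Recall that $\Delta(\xi)=\mathbb E[S(\xi_\tau)\mid\xi]$. By Jensen's inequality and (7), evaluated at $\xi_\tau$, the $L^1$ norm of (6) is at most
$$C\varepsilon+U\,\mathbb E\|H(\xi)-H(\xi_\tau)\|+\mathbb E\big|\langle w,g\rangle(\xi)-\langle w,g\rangle(\xi_\tau)\big|.$$
By (G2) and (5), the last two terms total at most $CU\sqrt\tau\,Y\le CU\alpha=C\varepsilon$. Integrating (6) over $s$ completes the proof. ∎

### A.5 Proof of Lemma 4

Let $F_0=F(\cdot,I/2)$ and $q=\Pi_{W^\perp}\nabla F_0$. By (G1), $F$ is $1$-Lipschitz, $\|q\|\le\sqrt2$ and $\|\nabla q\|\le C$. Set
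$$c=(1+R^2)/\varepsilon,\qquad\rho=2c,\qquad m=\lceil2c^2/\varepsilon^2\rceil,\qquad\beta=2mc/\varepsilon.$$
Let $\nu$ be the law of $\omega=(\omega_1,\dots,\omega_m)$ with independent $N(0,I/2)$ entries. Define a candidate perturbation, its score, and a probability density with respect to $\nu$:
$$V(x,\omega)=\frac cm\sum_{j=1}^mq(x+\omega_j),\qquad a(x,\omega)=F(x+V(x,\omega)),\qquad p(x,\omega)=\frac{e^{\beta a(x,\omega)}}{\int e^{\beta a(x,\cdot)}\,d\nu}.$$
Note that $V\in W^\perp$, $\|V\|\le\rho$ and $p\le e^\beta$.

*Candidates drawn from $p$ are nearly optimal.* Fix $x$, and let $w$ maximise $F(x+w)-\|w\|^2/(2c)$ over $W^\perp$. Comparison with other points and stationarity give
$$\|w\|^2\le2c,\qquad F(x+w)\ge F^{\rm adv}_W(x)-\varepsilon,\qquad w=c\,\mathbb E_{z\sim N(w,I/2)}\,q(x+z).$$
Under $\nu_w=N(w,I/2)^{\otimes m}$ we have $\mathbb E\|V-w\|^2\le2c^2/m\le\varepsilon^2$. Also $\mathrm{KL}(\nu_w\|\nu)=m\|w\|^2\le\beta\varepsilon$. The Gibbs variational inequality now yields
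$$\ln\int e^{\beta a}\,d\nu\ge\beta\,\mathbb E_{\nu_w}a-\mathrm{KL}(\nu_w\|\nu)\ge\beta\big(F^{\rm adv}_W(x)-3\varepsilon\big).$$
So the event $a<F^{\rm adv}_W(x)-4\varepsilon$ has probability at most $e^{-\beta\varepsilon}\le\varepsilon$ under $p$. Therefore
$$\int\big[F^{\rm adv}_W(x)-a\big]_+\,p\,d\nu\le5\varepsilon.\tag{8}$$

*A stable selection.* Draw one independent sequence $(\omega^{(i)},u_i)_{i\ge1}$ from $\nu\otimes\mathrm{Unif}[0,e^\beta]$, shared by all inputs. At $x=G(\xi)$, accept the first index with $u_i\le p(x,\omega^{(i)})$, and set $v(\xi)=V(x,\omega^{(i)})$. On the null event that no index is accepted, set $v(\xi)=0$. The selected $\omega$ has density $p(x,\cdot)$.

Write $p,V$ for the values at $\xi$, and $p',V'$ for those at $\xi_t$. Consider the first index accepted by either point. It is accepted by only one of them with probability at most $\int|p-p'|\,d\nu$. On the event that both accept it, its sub-probability density is at most $\min\{p,p'\}$. Averaging over the shared sequence gives
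$$\mathbb E\|v(\xi)-v(\xi_t)\|\le\mathbb E\int\big(2\rho|p-p'|+\min\{p,p'\}\|V-V'\|\big)\,d\nu\le\mathbb E\int\big(3\rho|p-p'|+\|pV-p'V'\|\big)\,d\nu.$$

As functions of $\xi$, we have $\|\nabla V\|\le CcL$ and $\|\nabla\ln p\|\le C\beta cL$. Hence $\|\nabla p\|$ and $\|\nabla(pV)\|$ are at most $P^Cp$. Apply (G2) for each $\omega$ and use $\int p\,d\nu=1$. The last display is then at most $P^C\sqrt t$, which is at most $\varepsilon$ when $t$ is a sufficiently large universal power of $1/P$.

Together with (8), this shows that some realisation of the shared sequence satisfies
$$\mathbb E\big[F^{\rm adv}_W(x)-F(x+v)\big]_++\|v-T_tv\|_1\le6\varepsilon.$$
The lemma follows because $F$ is $1$-Lipschitz. ∎

### A.6 Proof of Theorem 1

Rescale so that $\sigma=1$, and let $\varepsilon$ be a small universal multiple of $\eta$. Take $\rho,t$ from Lemma 4, and then $\lambda\ge\theta^{\Lambda^C}$ from Lemma 3. None of these depends on a subspace.

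With $F_0=F(\cdot,I/2)$ and an independent $\delta\sim N(0,I/2)$, define
$$\Gamma=\mathbb E\,\nabla F_0(x+\delta)\nabla F_0(x+\delta)^\top,\qquad\lambda_0=\lambda\varepsilon^2\rho^{-4}e^{-2\rho^2}.$$
Let $W$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\lambda_0$. Since $\operatorname{tr}\Gamma\le2$, we have $\dim W\le2/\lambda_0\le\theta^{-\Lambda^C}$.

Let $v$ be the field given by Lemma 4 for this $W$. Let $W'$ be spanned by the eigenvectors of $\mathbb E\,vv^\top$ with eigenvalue above $\lambda$. Then $W'\subseteq W^\perp$ and $\dim W'\le\rho^2/\lambda$. The field $\tilde v=(I-\Pi_{W'})v$ is $\lambda$-diffuse and has norm at most $\rho$.

We check that passing from $v$ to $\tilde v$ has little effect. The likelihood ratio of $N(w,I/2)$ to $N(0,I/2)$ has second moment $e^{2\|w\|^2}$. By Cauchy–Schwarz,
$$\sup_{\|w\|\le\rho}\|\Pi_{W'}\nabla F(x+w)\|^2\le e^{2\rho^2}\,\mathbb E_\delta\|\Pi_{W'}\nabla F_0(x+\delta)\|^2.$$
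The segment from $T_t\tilde v$ to $T_tv$ lies in the ball of radius $\rho$, is parallel to $W'$, and has length at most $\rho$. Consequently
$$\mathbb E\big|F(x+T_tv)-F(x+T_t\tilde v)\big|\le\rho e^{\rho^2}\sqrt{\lambda_0\dim W'}\le\varepsilon.$$

Apply Lemma 3 to $\tilde v$, and combine it with this bound and Lemma 4. We obtain
$$\mathbb E\big[F^{\rm adv}_W(x)-F(x,I+\Delta)\big]_+\le C\varepsilon\le\eta.$$
Since $I+\Delta\in\mathcal S_{1,\theta}$ and $\|\Delta\|\le\Lambda^C$, both assertions follow. ∎

## B Proofs of the Consequences

### B.1 Proof of Theorem 2

We use the following consequence of the Prékopa–Leindler inequality [Ledoux, 2001, Section 2.2]. Suppose a density $e^{-\Phi}$ has $\Phi-|\cdot|^2/2$ convex for an inner-product norm $|\cdot|$. Then every closed set $A$ satisfies
$$\Pr(A)\,\Pr\big(\operatorname{dist}_{|\cdot|}(x,A)>s\big)\le e^{-s^2/4}.\tag{9}$$

Set
$$\varepsilon=\eta/(4K),\qquad s=\sqrt{8\ln(1/\varepsilon)},\qquad R=Ls,\qquad\tau=\varepsilon\sigma/s.$$
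Apply Theorem 1, with accuracy $\varepsilon$, to each $f_y=1-h_y$. Write $F_y$ for the corresponding smoothed function, and let $W$ be the sum of the $K$ subspaces. Enlarging a subspace can only decrease $F^{\rm adv}$. Thus $\dim W\le\theta^{-\Lambda^C}$, and for every $y$,
$$\mathbb E\big[F^{\rm adv}_{y,W}(x)-\mathrm{err}_{\sigma,\theta}(h;x,y)\big]_+\le\varepsilon.\tag{10}$$

Let $z$ be an independent standard Gaussian vector in $W$, and put $o=\Pi_Wx+\tau z$. Define
$$a_y(o)=\mathbb E[F_y(x)\mid o],\qquad h'_y(x)=1-\mathbb E_z\,a_y(\Pi_Wx+\tau z).$$
Since $\sum_y(1-F_y)=1$, the map $h'$ is a classifier. It depends only on $\Pi_Wx$, and its coordinates are $(1/\tau)$-Lipschitz by (G1), where $1/\tau\le\Lambda^C/\sigma$.

Given $o$, the law of $x$ satisfies the hypothesis of (9) for the norm
$$|u|^2=\|u\|^2/L^2+\|\Pi_Wu\|^2/\tau^2.$$
Because $0\le F_y\le1$, the closed set $A=\{F_y\ge a_y(o)-\varepsilon\}$ has conditional probability at least $\varepsilon$. Except with probability $e^{-s^2/4}/\varepsilon=\varepsilon$, there is therefore a vector $u$ with
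$$x+u\in A,\qquad\|u\|\le R,\qquad\|\Pi_Wu\|\le\varepsilon\sigma.$$
As $F_y$ is $(1/\sigma)$-Lipschitz, such a vector gives $F_y(x+\Pi_{W^\perp}u)\ge a_y(o)-2\varepsilon$. Hence $\mathbb E[a_y(o)-F^{\rm adv}_{y,W}(x)]_+\le3\varepsilon$. Jensen's inequality in $z$ yields
$$\mathbb E\big[\mathrm{err}(h';x,y)-F^{\rm adv}_{y,W}(x)\big]_+\le3\varepsilon.$$
Add (10) and sum over the $K$ labels. ∎

### B.2 Proof of Corollary 1

Fix $\sigma$ and $\eta$. Theorem 2 maps each $h$ to some $h'\in\mathcal M_k$, with $k$ independent of $d$ and $h$. By Markov's inequality, $\mathrm{err}(h')\le\mathrm{err}_{\sigma,\theta}(h)+\sqrt\eta$ except with probability $\sqrt\eta$. Since $\psi$ is monotone and uniformly continuous,
$$\mathcal R^\psi(h')\le\mathcal R^\psi_{\sigma,\theta}(h)+o(1)\quad\text{as }\eta\to0,$$
uniformly in $d$ and $h$. So for every $\sigma$, the quantity $\limsup_d\inf_h\mathcal R^\psi_{\sigma,\theta}(h)$ is at least the right-hand side of the corollary.

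For the reverse inequality, fix $k$, apply (1), let $\sigma\to0$, and then let $k\to\infty$. ∎

### B.3 Proof of Corollary 2

By Theorem 2, it suffices to learn $\mathcal M_k$ to accuracy $\eta/2$, for some $k$ independent of $d$. Its members have the form $\ell(Ax)$, where $A\in\mathbb R^{k\times d}$, $\|A\|_{\rm op}\le1$, and $\ell$ has $k$-Lipschitz coordinates.

The Gaussian Poincaré inequality, applied to linear functionals of $G$, gives $\mathbb E\,xx^\top\preceq L^2I$. Therefore
$$\mathbb E\|(A-A')x\|\le L\|A-A'\|,\qquad\Pr\big(\|Ax\|>L\sqrt k/\varepsilon\big)\le\varepsilon.$$
Take an $\varepsilon/(kL)$-net of the matrices, which has size $e^{O(d)}$. Take also a uniform $\varepsilon$-net of the maps $\ell$ on the ball of radius $L\sqrt k/\varepsilon$, which has size independent of $d$. The resulting finite class approximates the mean error of every member of $\mathcal M_k$ within $3\varepsilon$, on every admissible task.

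Set $\varepsilon=\eta/12$ and minimise the empirical error over this class. Hoeffding's inequality and a union bound finish the proof. ∎

## C Proof of Proposition 1

Two centred, jointly Gaussian variables with correlation $\kappa$ have different signs with probability $\arccos(\kappa)/\pi$. This is at most $\sqrt{(1-\kappa)/2}$, and for $\kappa\ge0$ it is at least $(1-\kappa)/2$.

*Part 1.* First take isotropic noise, and condition on blocks $1,\dots,D$ of $x$ and $\delta$. The clean and noisy scores are jointly Gaussian with correlation $\kappa=(1+\sigma^2)^{-1/2}\prod_jc_j$. Here $c_j$ is the cosine of the angle between $x^{(j)}$ and $x^{(j)}+\delta^{(j)}$. We have
$$\mathbb E(1-c_j)\le2\,\mathbb E\frac{\|\delta^{(j)}\|^2}{\|x^{(j)}\|^2}=\frac{2\sigma^2r}{r-2}\le4\sigma^2.$$
Since $1-uv\le(1-u)+(1-v)$ on $[-1,1]^2$, it follows that $\mathbb E(1-\kappa)\le(4D+\frac12)\sigma^2$. The isotropic error is thus at most $\frac32\sigma\sqrt D$.

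Now fix $x$ and $\Sigma\in\mathcal S_{\sigma,\theta}$, and measure the noise in units of $\sigma$. The prediction depends only on $\bar\delta=(\delta^{(1)},\dots,\delta^{(D)})$ and on the component of $\delta^{(0)}$ along a unit vector determined by $x$ and $\bar\delta$.

The law of $\bar\delta$ has KL divergence at most $\theta^2rD/2$ from its isotropic law. Given $\bar\delta$, the remaining component is Gaussian with variance in $[1-\theta,1+\theta]$. Its conditional mean has second moment at most $2\theta^2rD$, because the off-diagonal covariance block has operator norm at most $\theta$. By the chain rule, the total KL divergence is at most $2\theta^2rD$. Pinsker's inequality bounds the change in error by $\theta\sqrt{rD}$, uniformly in $x$ and $\Sigma$.

*Part 2.* Give the classifier all of $x^{(1)},\dots,x^{(D)}$. Its $k$ linear features then reveal only $\Pi_{W'}x^{(0)}$, for a fixed subspace $W'$ of dimension at most $k$. The optimal prediction is the sign of the revealed part of the score, whose correlation with the full score is $\kappa=\|\Pi_{W'}\phi\|$. Since $\mathbb E\,\phi\phi^\top=r^{-D}I$, we have $\mathbb E\kappa\le\sqrt{k/r^D}$, which gives the bound.

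*Part 3.* The isotropic calculation of part 1 applies with the factor $(1+\sigma^2)^{-1/2}$ removed. For the lower bound, give the learner the real-valued training scores. These reveal only the projection of $x^{(0)}$ onto the span of the $N$ training feature vectors. That span is independent of the test input, so the argument of part 2 applies with $k=N$. ∎
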